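\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{A BALLOT THEOREM FOR KENDALL'S SCORE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small \textsc{Abstract:}}\footnote{AMS classification 60G40, 60C05, 62G10} \textsf{For $n$ independent terms with any non-degenerate common distribution, ties allowed, the probability that every initial segment has a non-negative Kendall score is asymptotic to a positive constant times $n^{-3/2}$. We bound the error uniformly in the distribution and find the order of the constant for binary sequences. The same main term holds for random rearrangements of given digits, if no relative frequency approaches $1$.}

\section{Introduction}\label{intro}

Kendall's score for the sequence $x_1,x_2,\dots,x_n$ is
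$$S_n\,=\,\sum_{1\leq i<j\leq n}\sgn(x_i-x_j).$$
Its distribution was studied by Kendall \cite{K} for permutations, by Sillitto \cite{Sil} for prescribed numbers of ties, and by Lindqvist \cite{L} among all the $\ell^n$ sequences of the digits $0,1,\dots,\ell-1$.\footnote{Our sign agrees with the tables in \cite{L}. For limit theorems about the number of inversions in the same setting, see Janson \cite{J}.} In these works the length $n$ is given in advance. If the digits arrive one at a time, every initial segment has a score of its own. Thus $1\,0\,1\,0\,1\,1$ produces the scores $0,1,0,2,0,-2$. We ask \emph{how often a random sequence keeps its score non-negative all the way}. In other words, we want $\P\{T>n\}$, where
$$T\,=\,\min\{k:\,S_k<0\}.$$
For $n=1,\dots,6$ there are $2,3,5,8,14,23$ binary sequences with $T>n$.

When the terms have a continuous distribution, the increments of $S_k$ are independent and symmetric. Then the theorems of Denisov, Sakhanenko, and Wachtel \cite{DSW} yield a constant times $n^{-3/2}$, and also the limit law (\ref{rayleigh}) below. Ties destroy the independence, and $S_k$ is no longer even a martingale. We know of no earlier answer in this case.

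The difficulty is already visible for binary digits. By \cite{L},
\begin{equation}\label{linear}
S_k\,=\,\sum_{i=1}^k(k+1-2i)\,x_i.
\end{equation}
This is twice an integrated random walk minus $k+1$ times the walk itself, and the two parts have the same order of magnitude. A centred integrated walk alone stays positive with a probability of order $n^{-1/4}$, see Sinai \cite{Sin} and, for the exact asymptotics, Denisov and Wachtel \cite{DW}. We shall see that \emph{the exponent for the score is $3/2$ for every non-degenerate distribution of the terms}.

From \cite{DW} we borrow the plan of transferring a harmonic function from a Gaussian model by strong approximation. There the function was known explicitly. Here it has to be constructed, and we use the fact that the weights in (\ref{linear}) add up to zero.

\section{The Main Results}\label{results}

Let $x_1,x_2,\dots$ be independent real random variables with a common distribution, not concentrated at one point. Let $p_0,p_1,\dots$ be the masses of its atoms, if any, and put
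$$v\,=\,\frac13\Bigl(1-\sum_a p_a^3\Bigr).$$
The variance of $S_n$ is asymptotic to $vn^3/3$. The letter $C$ denotes \emph{absolute} positive constants, not always the same.

\emph{There is a number $c$, depending only on the distribution, such that $0<c\leq C$ and}
\begin{equation}\label{main}
\Bigl|\,\P\{T>n\}-\frac{c}{(vn)^{3/2}}\Bigr|\,\leq\,C\,\frac{\log^{27}(vn)}{(vn)^2}\qquad(vn\geq3).
\end{equation}
\emph{Moreover, for a fixed distribution and $y\geq0$,}
\begin{equation}\label{rayleigh}
\lim_{n\to\infty}\P\bigl\{S_n>y\sqrt{vn^3/3}\,\bigm|\,T>n\bigr\}\,=\,e^{-y^2/2}.
\end{equation}
In particular, $T$ has a finite mean and an infinite variance. For equiprobable digits, the number of sequences with $T>n$ is
\begin{equation}\label{count}
b_\ell\,\frac{\ell^n}{n^{3/2}}\Bigl(1+O\Bigl(\frac{\log^{27}n}{\sqrt n}\Bigr)\Bigr)
\end{equation}
uniformly in $\ell\geq2$. Here $b_\ell>0$ tends to the constant for permutations, as $\ell\to\infty$. These statements are proved in Section \ref{formula}.

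Next, take binary digits, with probability $p$ for a $0$ and $q=1-p$ for a $1$. Then $v=pq$. We show in Section \ref{binary} that, \emph{for $0<q<1$,}
\begin{equation}\label{pq}
q/C\,\leq\,c\,\leq\,Cq.
\end{equation}
Each single score $S_k$ is symmetrically distributed. Nevertheless, interchanging the two digits in (\ref{pq}), we see that the limiting ratio between the probabilities of staying non-negative and of staying non-positive has the order $q/p$.

Finally, let the numbers of ties be prescribed, as in the classical ballot problem. Take $n_a$ copies of the digit $a$, where $n_0+\dots+n_{\ell-1}=n$, and let $c$ and $v$ belong to the distribution $p_a=n_a/n$. \emph{If $\kappa>0$ and all $n_a\leq(1-\kappa)n$, then the proportion of the arrangements of these digits for which $T>n$ is}
\begin{equation}\label{ties}
\frac{c}{(vn)^{3/2}}\bigl(1+O(n^{-1/17})\bigr),
\end{equation}
\emph{where the implied constant depends only on $\kappa$.} There is no restriction on $\ell$. For $\ell=2$ this is a ballot theorem for the centred Mann--Whitney statistic. The proof is in Section \ref{prescribed}.

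\section{The Gaussian Model}\label{gauss}

Given $z=(x,b)\in\mathbb{R}^2$, let $B_t$, $t\geq1$, be a Brownian motion with $B_1=b$. Put
\begin{equation}\label{X}
X_t\,=\,x+b+2\int_1^t\!B_s\,ds-tB_t\,=\,x+b(t-1)+\int_1^t(t-2s)\,dB_s,
\end{equation}
so that $dX_t=B_t\,dt-t\,dB_t$. Write
$$Z_t=\Bigl(\frac{X_t}{t^{3/2}},\frac{B_t}{t^{1/2}}\Bigr),\quad M_t=\min_{1\leq s\leq t}X_s,\quad K_tf(z)=\E_z[f(Z_t);M_t>0].$$
Scaling and the Markov property give $K_sK_t=K_{st}$ for $s,t\geq1$.

Let $\br z=2+|z|$ and $\|f\|_d=\sup|f(z)|\br z^{-d}$, where always $0\leq d\leq9$. Let $[f]_d$ be the least number $\geq\|f\|_d$ such that
$$|f(z)-f(z')|\,\leq\,[f]_d\,\varepsilon\Bigl(\br z+\log\frac1\varepsilon\Bigr)^d\qquad\text{when}\quad|z-z'|\leq\varepsilon\leq1.$$
The vector $Z_t$ is normal, and its mean has length at most $2|z|/\sqrt t$. Its covariance matrix $\Sigma_t=\int_{1/t}^1(1-2u,1)^{\top}(1-2u,1)\,du$ satisfies
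$$0\,\leq\,\Sigma-\Sigma_t\,\leq\,(2/t)I,\qquad\Sigma=\mathrm{diag}(1/3,1).$$
Hence $\|K_tf\|_d\leq C\|f\|_d$ and
\begin{equation}\label{tail}
\E_z\bigl[\br{Z_t}^d;\,|Z_t|>3\Lambda\bigr]\,\leq\,Ce^{-2\Lambda}\qquad(\Lambda\geq\br z).
\end{equation}

Suppose for a moment that $z$ has the normal distribution $\gamma=N(0,\Sigma)$. Then we may start $B$ from $B_0=0$ and take $X_t=\int_0^t(t-2s)\,dB_s$. We find $\E X_sX_t=s^3/3$ for $s\leq t$. Thus $X$ is a Brownian motion with the clock $t^3/3$,\footnote{This is one of L\'evy's non-canonical representations, up to a change of time. See \cite{JY}.} and the arcsine law gives
\begin{equation}\label{arcsine}
\int K_t1\,d\gamma\,=\,\frac1\pi\arcsin t^{-3/2}.
\end{equation}
We need a corresponding result for a fixed $z$. It is reached in five steps.

\medskip
\emph{First, for $2\leq t\leq4$ and $0<\varepsilon\leq1$,}
\begin{equation}\label{anti}
\P_z\{|M_t|\leq\varepsilon\}\,\leq\,C\varepsilon\Lambda,\qquad\Lambda=\br z+\log(1/\varepsilon).
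\end{equation}
Let $\tau$ be the first time at which $X\leq\varepsilon$. If $|M_t|\leq\varepsilon$ and $\tau>3/2$, the minimum of $X$ on $[3/2,t]$ lies in $[-\varepsilon,\varepsilon]$. The variable $\xi=\int_1^{3/2}(5/2-2s)\,dB_s$ has variance $1/24$, and its covariance with $X_s$ is $1/24$ for every $s\geq3/2$. So this minimum is $\xi$ plus an independent variable, and the case has probability at most $C\varepsilon$.

Suppose that $|M_t|\leq\varepsilon$ and $\tau\leq3/2$. Outside an event of probability $C\varepsilon$ we have $|B_s|\leq2\Lambda$ on $[1,2]$. By the strong Markov property, $-\int_\tau^{\tau+u}s\,dB_s=\beta_r$ for a standard Brownian motion $\beta$, where $r=((\tau+u)^3-\tau^3)/3\geq u$. Since $X_{\tau+u}-X_\tau\geq-2\varepsilon$ for $u\leq1/2$, we get
$$\beta_r+2\Lambda r\,\geq\,-2\varepsilon\qquad(0\leq r\leq1/2).$$
The probability that $\beta_r+\lambda r\geq-a$ on $[0,1/2]$ is
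$$\Phi\bigl(\sqrt2(\lambda/2+a)\bigr)-e^{-2a\lambda}\,\Phi\bigl(\sqrt2(\lambda/2-a)\bigr)\,\leq\,Ca(1+\lambda),$$
where $a,\lambda>0$ and $\Phi$ is the normal distribution function. This proves (\ref{anti}).

\medskip
\emph{Second, for $d\leq8$,}
\begin{equation}\label{smooth}
[K_2f]_{d+1}\,\leq\,C\|f\|_d.
\end{equation}
Let $z'-z=(\xi_1,\xi_2)$ have length at most $\varepsilon\leq1$. Choose the affine function $u$ with
$$\int_1^2u(s)\,ds=-\xi_2,\qquad\int_1^2(2-2s)u(s)\,ds=-\xi_1-\xi_2.$$
Then $|u|\leq C\varepsilon$ on $[1,2]$. If we replace $z$ by $z'$ and $dB$ by $dB+u\,ds$, the point $Z_2$ is unchanged, while $M_2$ becomes some $M_2'$ with $|M_2'-M_2|\leq C\varepsilon$. By the Cameron--Martin formula,
$$K_2f(z')=\E_z[f(Z_2)\Gamma;M_2'>0],\qquad\Gamma=\exp\Bigl(-\int_1^2\!u\,dB-\frac12\int_1^2\!u^2\,ds\Bigr).$$
Consequently
$$|K_2f(z')-K_2f(z)|\,\leq\,\E_z|f(Z_2)(\Gamma-1)|+\E_z\bigl[|f(Z_2)|;\,|M_2|\leq C\varepsilon\bigr].$$
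Since $\E(\Gamma-1)^2\leq C\varepsilon^2$, the first term is at most $C\varepsilon\br z^d\|f\|_d$. By (\ref{tail}) and (\ref{anti}) the second is at most $C\varepsilon\Lambda^{d+1}\|f\|_d$, with $\Lambda$ as in (\ref{anti}). This proves (\ref{smooth}).

\medskip
\emph{Third, for $t\geq1$ we have the rough bound}
\begin{equation}\label{rough}
\|K_tf\|_7\,\leq\,Ct^{-3/2}\log^7(2t)\,\|f\|_1.
\end{equation}
Now put $\Lambda=\br z+\log t$ and $s=\Lambda^4\geq16$. By (\ref{tail}) it suffices to show that $K_t1(z)\leq C(s/t)^{3/2}$, and we may assume $t>s$. The mean of $Z_s$ has length at most $2/\Lambda$, and $I/5\leq\Sigma_s\leq\Sigma$. On the disc of radius $3\Lambda$ the density of $Z_s$ is therefore at most $C$ times that of $\gamma$. Ignoring the sign of $X$ before the time $s$, we obtain
$$K_t1(z)\,\leq\,C\int K_{t/s}1\,d\gamma+Ce^{-2\Lambda}\,\leq\,C(s/t)^{3/2}$$
from (\ref{tail}) and (\ref{arcsine}), as required.

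\medskip
\emph{Fourth, if $t\geq1$ and $\psi$ is measurable with $|\psi(y)|\leq1+|y|t^{-3/2}$, then}
\begin{equation}\label{drift}
\bigl|\E_z[B_t\,\psi(X_t);M_t>0]\bigr|\,\leq\,C\br z^8\,t^{-3/2}\log^{15}(2t).
\end{equation}
This is the decisive estimate. Although $B_t$ has the size $\sqrt t$, no such factor appears on the right.

We may assume $t\geq2$. The function $F(z)=\E_z[\psi(X_t);M_t>0]$ has the form $K_2K_{t/2}f$ with $\|f\|_1\leq1$. By (\ref{smooth}) and (\ref{rough}),
\begin{equation}\label{F}
\|F\|_7+[F]_8\,\leq\,Ct^{-3/2}\log^7(2t).
\end{equation}
According to (\ref{X}), adding $\theta s$ to $B_s$, and hence $\theta$ to $b$, leaves the whole path $X$ unchanged. The Cameron--Martin formula therefore gives
$$F(x,b-\theta)\,=\,\E_z\bigl[e^{\theta(B_t-b)-\theta^2(t-1)/2}\,\psi(X_t);\,M_t>0\bigr].$$
Take $\theta=t^{-3}$. The exponential differs from $1+\theta(B_t-b)$ by at most $\theta^2t$ in $L^2$. Hence the left-hand side of (\ref{drift}) is at most
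$$|bF(z)|+\theta^{-1}|F(x,b-\theta)-F(x,b)|+C\br z\,\theta t,$$
and (\ref{F}) completes the proof.

Stopping $X$ at zero and using (\ref{drift}) with $\psi=1$, we see that the limit
\begin{align}\label{H}
H(z)\,&=\,\sqrt{6/\pi}\,\lim_{t\to\infty}\E_z[X_t;M_t>0]\nonumber\\
&=\,\sqrt{6/\pi}\,\Bigl(\max(x,0)+\int_1^\infty\E_z[B_s;M_s>0]\,ds\Bigr)
\end{align}
exists in the norm $\|\cdot\|_8$. Since $\E_z[X_t;M_t>0]=t^{3/2}K_t\chi(z)$ with $\chi(x,b)=x$, the semigroup property and (\ref{smooth}) yield
\begin{equation}\label{eigen}
H\geq0,\qquad K_tH=t^{-3/2}H,\qquad[H]_9\leq C.
\end{equation}

\medskip
\emph{Fifth, if $\phi$ is a continuous function of the first coordinate alone and $|\phi|\leq1$, then for $t\geq1$}
\begin{equation}\label{sharp}
\bigl\|K_t\phi-\bar\phi\,t^{-3/2}H\bigr\|_8\,\leq\,C\,\frac{\log^{15}(2t)}{t^2},\qquad\bar\phi=\int_0^\infty\!\phi(u)\,3ue^{-3u^2/2}\,du.
\end{equation}
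We may assume $t\geq2$ and $x>0$. Let $\varphi_a$ be the centred normal density with variance $a=(t^3-s^3)/3$, where $0\leq s<t$, and set
$$\Psi(s,y)\,=\,\int_0^\infty\phi(ut^{-3/2})\bigl(\varphi_a(u-y)-\varphi_a(u+y)\bigr)\,du.$$
Then $\Psi_s+\frac12s^2\Psi_{yy}=0$ and $\Psi(s,0)=0$. It\^o's formula, stopped when $X$ reaches zero, gives
\begin{equation}\label{ito}
K_t\phi(z)\,=\,\Psi(1,x)+\int_1^t\E_z\bigl[B_s\Psi_y(s,X_s);\,M_s>0\bigr]\,ds.
\end{equation}
Differentiation under the integral sign shows that $\Psi_y(0,0)=\sqrt{6/\pi}\,\bar\phi\,t^{-3/2}$ and
$$|\Psi_y|\leq Ca^{-1/2},\qquad|\Psi_{yy}|\leq Ca^{-1},\qquad|\partial_a\Psi_y|\leq Ca^{-3/2}.$$
The first bound justifies (\ref{ito}) up to the endpoint $s=t$. Using it for $s>t/2$, and the other two for $1\leq s\leq t/2$, we get
$$|\Psi_y(s,y)-\Psi_y(0,0)|\,\leq\,C\,\frac{(s/t)^{3/2}}{\sqrt{t^3-s^3}}\,\bigl(1+|y|s^{-3/2}\bigr).$$
In particular $|\Psi(1,x)-x\Psi_y(0,0)|\leq C\br z^2t^{-3}$. By (\ref{drift}), replacing $\Psi_y(s,X_s)$ by $\Psi_y(0,0)$ in (\ref{ito}) causes an error of at most
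$$C\br z^8\,\frac{\log^{15}(2t)}{t^{3/2}}\int_1^t\frac{ds}{\sqrt{t^3-s^3}}\,\leq\,C\br z^8\,\frac{\log^{15}(2t)}{t^2}.$$
Again by (\ref{drift}), extending the resulting integral to infinity causes an error of the same order. Comparison with (\ref{H}) proves (\ref{sharp}).

Taking $\phi=1$ and recalling (\ref{arcsine}), we record that
\begin{equation}\label{one}
\|K_t1\|_8\leq Ct^{-3/2},\qquad\int H\,d\gamma=\frac1\pi.
\end{equation}

\section{Comparison with the Score}\label{comparison}

Write $x_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$. Let $\mathcal F_m$ be generated by $U_1,\dots,U_m$. Put
$$g(x)=\E\sgn(x-x_1),\qquad W_k=g(x_1)+\dots+g(x_k),$$
and let $W(t)$ interpolate the $W_k$ linearly. Since $g(x_1)=\E[2U_1-1\,|\,x_1]$, this variable has mean $0$ and variance $v$. Hoeffding's decomposition (compare \cite[Remark 5.3]{J}) reads
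\begin{equation}\label{decomp}
S_k\,=\,\sum_{i=1}^k(k+1-2i)g(x_i)+R_k\,=\,2\int_0^kW(t)\,dt-kW_k+R_k,
\end{equation}
where $R_k$ is the sum of $\sgn(x_i-x_j)-g(x_i)+g(x_j)$ over $i<j\leq k$.

The sequence $R_k$ is a martingale. Given $x_j$, its $j$th increment is a sum of independent centred terms bounded by $3$. For martingale differences $d_j$ and $\nu\geq2$ one has $\|\sum d_j\|_{L^\nu}^2\leq(\nu-1)\sum\|d_j\|_{L^\nu}^2$, see \cite{R}. Two applications of this, followed by Doob's inequality, bound the $L^\nu$-norm of $\max_{k\leq n}|R_k|$ by $6\nu n$. Hence
\begin{equation}\label{Rtail}
\P\bigl\{\max_{k\leq n}|R_k|>yn\bigr\}\,\leq\,Ce^{-y/C}.
\end{equation}
The counterpart of $Z$ is
$$\zeta_k\,=\,\Bigl(\frac{S_k}{\sqrt{vk^3}},\,\frac{W_k}{\sqrt{vk}}\Bigr).$$
From (\ref{decomp}), (\ref{Rtail}), and Bernstein's inequality we obtain
\begin{equation}\label{ztail}
\P\{|\zeta_k|>y\}\,\leq\,Ce^{-y/C}\qquad(vk\geq1).
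\end{equation}
By Lindeberg's theorem the law of $\zeta_k$ tends to $\gamma$ as $vk\to\infty$, even if the distribution of the terms varies with $k$.

It will be useful to allow a slightly displaced barrier. Let $\eta\geq0$, let the numbers $h_k$ satisfy $|h_k|\leq k+\eta\sqrt{vk^3}$, and write
$$E_{m,n}\,=\,\{S_k\geq h_k\ \text{for}\ m\leq k\leq n\}.$$
\emph{If $N=vm\geq3$, $\,2m\leq n\leq4m$, and $A\in\mathcal F_m$, then}
\begin{multline}\label{step}
\bigl|\E[f(\zeta_n);A\cap E_{m,n}]-\E[K_{n/m}f(\zeta_m);A]\bigr|\\
\leq\,C[f]_9\Bigl((N^{-1/2}+\eta)(\log N)^{11}\,\P(A)+N^{-3}\Bigr).
\end{multline}

For the proof we use Sakhanenko's theorem \cite{Sa}, see \cite[Theorem 1]{Z}, in the following special case. Independent centred variables $\xi_i$ with $|\xi_i|\leq1$ can be coupled with independent centred normal variables of the same variances so that the largest difference $\Delta$ between the partial sums satisfies
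$$\E\,e^{\Delta/C}\,\leq\,1+\Bigl(\sum\E\xi_i^2\Bigr)^{1/2}.$$
Apply this to $g(x_{m+1}),\dots,g(x_n)$, independently of $\mathcal F_m$, and fill in the normal steps with independent Brownian bridges. The probability that one of the bridges exceeds $y\geq1$ in absolute value is at most $6me^{-2y^2/v}\leq6Ne^{-y^2}$.

Put $w(t)=W(mt)/\sqrt N$ for $1\leq t\leq n/m$. We have obtained a process $(X,B)$ which, given $\mathcal F_m$, is the Gaussian model started from $\zeta_m$. By (\ref{Rtail}) and (\ref{ztail}), outside an event of probability $CN^{-6}$,
\begin{equation}\label{good}
\sup|w-B|\leq\frac{C\log N}{\sqrt N},\quad\max_{k\leq n}|R_k|\leq Cm\log N,\quad|\zeta_m|+|\zeta_n|\leq C\log N.
\end{equation}
Define $Y_t$ by the first expression in (\ref{X}), with $w$ in place of $B$. Then (\ref{decomp}) gives
$$Y_{k/m}\,=\,\frac{S_k-R_k+R_m}{m\sqrt N}.$$
Furthermore, $|Y_t-X_t|\leq10\sup|w-B|$, and $|Y_t'|=|w-tw'|\leq8m/\sqrt N$ between the points $k/m$. So (\ref{good}) implies $|Z_{n/m}|\leq C\log N$ and
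$$|\zeta_n-Z_{n/m}|\leq\varepsilon,\qquad\Bigl|\min_{m\leq k\leq n}\frac{S_k-h_k}{m\sqrt N}-M_{n/m}\Bigr|\leq\varepsilon,$$
where $\varepsilon=C(N^{-1/2}\log N+\eta)$.

Let $[f]_9=1$. We must compare the expectations over $A$ of $f(\zeta_n)1_{E_{m,n}}$ and $f(Z_{n/m})1_{\{M_{n/m}>0\}}$. The event where (\ref{good}) fails contributes at most $CN^{-3}$, by the Cauchy--Schwarz inequality. Elsewhere the two variables differ by at most
$$C(\log N)^9\bigl(\varepsilon+1_{\{|M_{n/m}|\leq\varepsilon\}}\bigr).$$
When $|\zeta_m|\leq C\log N$, the indicator has conditional expectation at most $C\varepsilon\log N$ given $\mathcal F_m$, by (\ref{anti}). (Both bounds are trivial for $\varepsilon>1$.) This proves (\ref{step}).

\medskip
Now let $n\geq2m$ be arbitrary. Put $m_j=2^jm$ for $j<J$ and $m_J=n$, where $2\leq n/m_{J-1}<4$. Set
$$N_j=vm_j,\qquad\delta_j=(N_j^{-1/2}+\eta)\log^{11}N_j,$$
and let $A_0=A$ and $A_j=A\cap E_{m,m_j}$ for $j\geq1$. Finally, let $f_j=K_{n/m_j}f$ for $j<J$ and $f_J=f$. Adding the inequalities (\ref{step}) for the $J$ intervals, we get
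\begin{equation}\label{sum}
\bigl|\E[f(\zeta_n);A_J]-\E[K_{n/m}f(\zeta_m);A]\bigr|\leq C\sum_{j<J}[f_{j+1}]_9\bigl(\delta_j\P(A_j)+N_j^{-3}\bigr).
\end{equation}

For $f=1$ this has the following consequence. \emph{Suppose that $N=vm\geq3$, $n\geq2m$, $A\in\mathcal F_m$, and $\eta\log^{12}(vn)\leq1$. Write}
$$\mu(A)=\E\bigl[\br{\zeta_m}^8;A\bigr],\qquad\delta=N^{-1/2}\log^{11}N+\eta\log^{12}(vn).$$
\emph{Then}
\begin{gather}
\P(A\cap E_{m,n})\,\leq\,C\Bigl(\frac mn\Bigr)^{3/2}\bigl(\mu(A)+N^{-3}\bigr),\label{upper}\\
\bigl|\P(A\cap E_{m,n})-\E[K_{n/m}1(\zeta_m);A]\bigr|\,\leq\,C\Bigl(\frac mn\Bigr)^{3/2}\bigl(\delta\mu(A)+N^{-3}\bigr).\label{stable}
\end{gather}
Indeed, $[f_{j+1}]_9\leq C(m_j/n)^{3/2}$ by (\ref{smooth}) and (\ref{one}). Let $\alpha_j=(m_j/m)^{3/2}\P(A_j)$. Formula (\ref{sum}), with $m_i$ in place of $n$, yields
$$\alpha_i\,\leq\,C\bigl(\mu(A)+N^{-3}\bigr)+C\sum_{j<i}\delta_j\alpha_j\qquad(0\leq i\leq J).$$
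Since $\sum_{j<J}\delta_j\leq C\delta\leq C$, the discrete Gronwall inequality gives $\alpha_i\leq C(\mu(A)+N^{-3})$. The case $i=J$ is (\ref{upper}). Substituting these bounds back into (\ref{sum}) gives (\ref{stable}).

\section{The Asymptotic Formula}\label{formula}

In this section $h_k=0$ and $\eta=0$. Let $m_*=\lceil3/v\rceil$. From (\ref{upper}) with $m=m_*$ we obtain
\begin{equation}\label{order}
\P\{T>n\}\,\leq\,C(vn)^{-3/2},
\end{equation}
the case $n<2m_*$ being trivial. Consider the numbers
$$a_n\,=\,(vn)^{3/2}\,\E[H(\zeta_n);\,T>n].$$
Apply (\ref{step}) with $f=H$ and $A=\{T>m\}$. In view of (\ref{eigen}) and (\ref{order}),
$$|a_n-a_m|\,\leq\,C(vm)^{-1/2}\log^{11}(vm)$$
for $m\geq m_*$ and $2m\leq n\leq4m$. Summation along the $m_j$ extends this to all $n\geq2m$. Thus $c=\lim a_n$ exists and
\begin{equation}\label{an}
|a_n-c|\,\leq\,C(vn)^{-1/2}\log^{11}(vn)\qquad(vn\geq3).
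\end{equation}
Taking $n=m_*$ shows that $c\leq C$.

Let $\phi$ be a function of the first coordinate, with $|\phi|\leq1$ and Lipschitz constant at most $1$. For $n\geq2m_*$ we use (\ref{sum}) with
$$f=\phi-\bar\phi H,\qquad m=m_*,\qquad A=\{T>m_*\}.$$
By (\ref{smooth}), (\ref{eigen}), and (\ref{sharp}) we have $[f_j]_9\leq C(m_j/n)^2\log^{15}(vn)$ for $0\leq j\leq J$. By (\ref{order}),
$$\delta_j\P(A_j)+N_j^{-3}\,\leq\,C(vm_j)^{-2}\log^{11}(vn).$$
There are at most $C\log(vn)$ terms, and so $|\E[f(\zeta_n);T>n]|\leq C(vn)^{-2}\log^{27}(vn)$. Together with (\ref{an}) this gives
\begin{equation}\label{test}
\Bigl|\,\E\Bigl[\phi\Bigl(\frac{S_n}{\sqrt{vn^3}}\Bigr);\,T>n\Bigr]-\frac{c\,\bar\phi}{(vn)^{3/2}}\Bigr|\,\leq\,C\,\frac{\log^{27}(vn)}{(vn)^2}.
\end{equation}
For $m_*\leq n<2m_*$ the inequality is trivial. The choice $\phi=1$ gives (\ref{main}).

It remains to prove that $c>0$. By (\ref{one}) there is an absolute constant $\varrho$ with $\int_{|z|\leq\varrho}H\,d\gamma>3/10$. Use (\ref{stable}) and (\ref{sharp}) with $A=\{|\zeta_m|\leq\varrho\}$, and recall that the law of $\zeta_m$ tends to $\gamma$. We find an absolute constant $N_*\geq3$ such that
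\begin{equation}\label{late}
\liminf_{n\to\infty}\Bigl(\frac nm\Bigr)^{3/2}\P\bigl\{|\zeta_m|\leq\varrho,\ S_k\geq0\ \text{for}\ m\leq k\leq n\bigr\}\,\geq\,\frac14
\end{equation}
whenever $vm\geq N_*$. Take a sequence in this event and sort its first $m$ terms in decreasing order. The first $m$ scores become non-negative. The later scores do not decrease, because $S_m$ does not and $S_k-S_m$ is unchanged. Thus one of the $m!$ permutations of the first $m$ places produces a sequence with $T>n$. Each permutation preserves the probability measure, and hence
\begin{equation}\label{positive}
c\,\geq\,\frac1{4\,m!}\qquad(vm\geq N_*).
\end{equation}

Dividing (\ref{test}) by $\P\{T>n\}$ now proves (\ref{rayleigh}). For equiprobable digits $v=(1-\ell^{-2})/3\geq1/4$, so that (\ref{main}) and (\ref{positive}) imply (\ref{count}) with $b_\ell=cv^{-3/2}$. For fixed $n$ the probability of a tie tends to zero as $\ell\to\infty$. Since the error in (\ref{main}) is uniform, $b_\ell$ tends to the value of $cv^{-3/2}$ for a continuous distribution.

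\section{The Constant for Binary Sequences}\label{binary}

We prove (\ref{pq}). If $x_1=0$ and $T>n$, all the $n$ digits are zeros. If $x_1=1$, replacing $x_1$ by a fresh random digit lowers $S_k$ by less than $k$. Therefore (\ref{upper}), with $h_k=-k$, gives
$$\P\{T>n\}\,\leq\,p^n+q\,\P\{S_k\geq-k\ \text{for}\ m_*\leq k\leq n\}\,\leq\,p^n+Cq(vn)^{-3/2}$$
for large $n$. Thus $c\leq Cq$.

For the lower bound, let $m$ be the least integer with $N=vm\geq\max(N_*,16\varrho^2)$. Then $N\leq C$. We may assume that $m$ exceeds any prescribed absolute constant, since otherwise (\ref{positive}) suffices. Call the less probable digit \emph{rare} (the digit $0$, if $p=q$), and let it occur $j$ times in the first $m$ places. Here $g(x)=x-q$, so that
$$|j-m\min(p,q)|=|W_m|,\qquad N\leq m\min(p,q)\leq2N.$$
As $\varrho\sqrt N\leq N/4$, the condition $|\zeta_m|\leq\varrho$ implies
$$N/2\leq j\leq3N,\qquad S_m\leq mN/4\leq jm/2.$$
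The differences $S_k-S_m$, $k\geq m$, depend on the first $m$ digits only through $j$. By (\ref{late}), for every large $n$ there is a value $j\in[N/2,3N]$, given which the event
$$S_k-S_m\geq-jm/2\qquad(m\leq k\leq n)$$
has probability at least $\frac15(m/n)^{3/2}$. It is therefore enough to show that, \emph{for each $j\in[N/2,3N]$, the initial segments with exactly $j$ rare digits, $T>m$, and $S_m\geq jm/2$ have total probability at least $q/C$.}

If $0$ is rare, put the $j$ zeros among the last $\lfloor m/5\rfloor$ places. By (\ref{linear}), $S_k$ is the sum of $2i-k-1$ over the places $i\leq k$ of the zeros. Each term exceeds $m/2$ when $k\leq m$. These segments have probability
$$\binom{\lfloor m/5\rfloor}{j}p^jq^{m-j}\,\geq\,1/C.$$

If $1$ is rare, put a $1$ in the first place and one further $1$ in each of the intervals
$$\bigl(4^{-r}m/2,\ 4^{-r}m\bigr],\qquad r=1,\dots,j-1.$$
A $1$ in the place $i\leq k$ contributes $k+1-2i$ to $S_k$. Each $1$ stands at least twice as far out as its predecessor, so only the latest can contribute a negative amount. That amount is at least $1-k$, and the first digit contributes $k-1$. Hence $T>m$. For $k=m$ every contribution exceeds $m/2$. These segments have probability at least
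$$q\,p^m\prod_{r=1}^{j-1}\bigl(q\lfloor4^{-r}m/2\rfloor\bigr)\,\geq\,q/C.$$
This completes the proof of (\ref{pq}).

\section{Prescribed Numbers of Ties}\label{prescribed}

We prove (\ref{ties}). From now on the constants may depend on $\kappa$, and $n$ is large. An event of probability $O(n^{-10})$ is called \emph{negligible}. We have $v\geq\kappa/3$, and so $c\geq1/C$ by (\ref{positive}).

The quantile function of the distribution $p_a=n_a/n$ equals $a$ on the interval $I_a=(p_0+\dots+p_{a-1},\,p_0+\dots+p_a]$. Let $nU_i'$ be the rank of $U_i$ among $U_1,\dots,U_n$. Then $x_i'=Q(U_i')$ is a uniformly distributed arrangement of the prescribed digits. Let $S_k'$ and $T'$ refer to it. In view of (\ref{main}), it suffices to show that
\begin{equation}\label{goal}
|\P\{T'>n\}-\P\{T>n\}|\,\leq\,Cn^{-3/2-1/16}\log^{22}n.
\end{equation}

Put $m=\lceil n^{1/8}\rceil$ and $\theta=n^{-1/2}\log n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, all $|U_i'-U_i|\leq\theta$ outside a negligible event. The function $\sgn(Q(u)-Q(u'))$ is locally constant off the boundaries of the squares $I_a\times I_a$. These boundaries form two staircases, each of length $2$. Call the pair $i<j$ \emph{doubtful} if $(U_i,U_j)$ is within the distance $2\theta$ of a staircase. This has probability at most $C\theta$, whatever $\ell$ may be. Outside the negligible event, only a doubtful pair can have
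\begin{equation}\label{differ}
\sgn(x_i-x_j)\,\neq\,\sgn(x_i'-x_j').
\end{equation}
Let $D$ be the event that some pair $i<j\leq m$ is doubtful. Then $D\in\mathcal F_m$ and
$$\P(D)\,\leq\,Cm^2\theta\,\leq\,Cm^{-2}\log n.$$

Next let $m\leq k\leq n$, and let $\omega_k$ be the proportion of doubtful pairs among the pairs $i<j\leq k$. As in Hoeffding \cite{H}, $\lfloor k/2\rfloor\omega_k$ is an average of sums of $\lfloor k/2\rfloor$ independent indicators, belonging to disjoint pairs. Jensen's inequality gives $\E\exp(\lfloor k/2\rfloor\omega_k)\leq\exp(C\theta k)$. Hence, outside a negligible event, the number $e_k$ of pairs $i<j\leq k$ satisfying (\ref{differ}) obeys
$$e_k\,\leq\,k^2m^{-1}\log^2n\qquad(m\leq k\leq n).$$

The couples $(x_i,x_i')$ are exchangeable. Condition on the unordered collection of the first $k$ couples, which determines $e_k$, and generate their order by independent uniform labels. Then $S_k-S_k'$ has mean zero. Changing one label alters it by at most $4d_i$, where $d_i$ is the number of pairs satisfying (\ref{differ}) that contain this couple. Also $\sum d_i^2\leq2ke_k$. The bounded differences inequality \cite{M} yields
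$$\P\bigl\{|S_k-S_k'|>\sqrt{ke_k}\,\log n\bigr\}\,\leq\,2\exp\bigl(-\tfrac1{16}\log^2n\bigr).$$
Thus, outside a negligible event,
$$|S_k-S_k'|\,\leq\,\eta\sqrt{vk^3}\quad(m\leq k\leq n),\qquad\eta=(vm)^{-1/2}\log^2n.$$

Let $E^{\pm}$ be the events $E_{m,n}$ for the barriers $h_k=\pm\eta\sqrt{vk^3}$, and let $A=\{T>m\}$. Disregard the negligible events. Each of $T>n$ and $T'>n$ then implies $E^-$. Outside $D$ the first $m$ scores of the two sequences agree, so there each of them implies $A$ and is implied by $A\cap E^+$. Consequently the left-hand side of (\ref{goal}) is at most
$$\P(D\cap E^-)+\P(A\cap E^-)-\P(A\cap E^+)+Cn^{-10}.$$
By (\ref{ztail}), $\mu(G)\leq C\P(G)\log^8n+C/n$ for every $G\in\mathcal F_m$. So (\ref{upper}) gives
$$\P(D\cap E^-)\,\leq\,C(m/n)^{3/2}m^{-2}\log^9n.$$
The main term in (\ref{stable}) does not depend on the barrier. Here $\delta\leq Cm^{-1/2}\log^{14}n$, and $\mu(A)\leq Cm^{-3/2}\log^8n$ by (\ref{order}). Therefore
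$$\P(A\cap E^-)-\P(A\cap E^+)\,\leq\,C(m/n)^{3/2}m^{-2}\log^{22}n.$$
This proves (\ref{goal}), and with it (\ref{ties}).

We have not tried to optimize the exponents $27$ and $1/17$. The constant $c$ is given by the limit (\ref{an}), and we do not know a closed form for it, even for equiprobable binary digits.

\end{document}
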